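# Keeping Every Event Costs Depth: Tight Bounds for Ratio-Bounded Coupling Flows and Parallel Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratio-bounded alignment raises a reward while holding every event within fixed factors $0<\ell<1<u$ of its base probability. The recent RATIO transform enforces this with constants independent of the noise dimension $D$. We show that the dimension returns as depth, and we determine how much depth is needed.

For Gaussian noise, consider flows made of rotations and coordinatewise monotone maps, with unrestricted conditioners, that satisfy the bound after every block. To come within a small fixed gap of the constrained optimum for every reward in $[0,1]$, **$\Theta(\sqrt D)$ blocks are necessary and sufficient with rotations, and $\Theta(D)$ without them**. One random rotation attains the better order. RATIO's additive budget does not suffice at any depth once $D$ is large.

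For samplers that draw $D$ tokens in conditionally independent rounds, with a uniform base law on $q$ symbols, we assume the bound only for the output. The optimal number of rounds is $\Theta(\min\{D,\sqrt{qD\log(1/\varepsilon)}\})$ for every sufficiently small gap $\varepsilon\ge D^{-1/12}$. Without the bound, $O(\varepsilon^{-2}\log D)$ rounds approximate the same targets.

## 1 Introduction

A frozen generator turns an initial noise into an image. If the noise is reweighted by a density ratio in $[\ell,u]$, every set of images keeps its probability within those factors. Anonymous (2027) use this to align text-to-image models without losing rare outputs. Their transform, RATIO, has eight coupling blocks, and its bound holds in any dimension. They also identify the best reward that the bound permits. At their default setting, RATIO realizes 60–74% of that gain, and they attribute the remainder to the transform's finite size.

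This raises a question about every such design. Can a shallow transform keep the pointwise guarantee and still collect all the reward that the guarantee allows? Average divergences suggest that it can. Every admissible target has KL divergence at most $\log u$ from the base, and logarithmically many blocks approximate any such target (Proposition 3).

The pointwise guarantee changes the answer. A block moves its coordinates independently, so its ratio must remain bounded on the outcome where all their ratios peak together. That outcome is too rare to affect an average, yet it limits what the block can do on typical outcomes.

Our key observation is that the room reserved for this outcome is almost never used, and the next block can use it again. We record the ratio realized along the current sample and give each block the slack that remains. This attains every admissible target to any accuracy, and lower bounds show that its depth is optimal.

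Our contributions are (i) a construction that approaches the optimum for every bounded reward while satisfying the bound exactly; (ii) the optimal depth of certified coupling flows at fixed accuracy, with and without rotations; and (iii) the optimal number of rounds for parallel token samplers, jointly in length, alphabet size, and accuracy.

Table 1: **Depth needed to reach a small fixed gap for every reward.**

| Model | Guarantee | Depth |
|---|---|---|
| Coupling flow or parallel sampler | none | $O(\log D)$ |
| Coupling flow with rotations | after every block | $\Theta(\sqrt D)$ |
| Coupling flow without rotations | after every block | $\Theta(D)$ |
| RATIO | additive budget | none suffices for large $D$ |
| Parallel sampler, uniform on $q$ symbols | on the output | $\Theta(\min\{D,\sqrt{qD}\})$ |

These are worst-case statements about depth. They do not bound conditioner size or training cost, and they do not identify the cause of the gap on any particular benchmark.

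## 2 Related Work

**Depth of normalizing flows.** Coupling flows are universal approximators (Teshima et al., 2020), and three affine couplings suffice in Wasserstein distance if poor conditioning is allowed (Koehler et al., 2021). Gaussianization with random rotations and no conditioning needs depth linear in $D$ (Draxler et al., 2023). Hu (2026) certifies trained flows on compact sets by covering arguments. None of these determines the depth needed under a global ratio constraint. The Knothe–Rosenblatt map, which Beigi et al. (2025) use for algorithmic transport, respects the constraint but takes $D$ sequential steps.

**Parallel sampling.** The closest results bound the KL error of drawing several tokens independently in one round (Lavenant & Zanella, 2025; Chen et al., 2025). Proposition 3 is their argument, included as a baseline. Parallel samplers that verify and discard proposals (Anari et al., 2024), and rejection samplers for Gaussian tilts (Vence-Nogueira, 2026), use an operation that our models exclude.

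**Budgets and bounded martingales.** Checking a budget before each step follows privacy filters (Rogers et al., 2016). Here we charge the realized likelihood ratio. A square-root law is classical for the variation of a bounded martingale (Mertens & Zamir, 1977) and for the number of interventions that control a majority (Lichtenstein et al., 1989). Our proofs also use the entropy argument of Impagliazzo et al. (2014), and the Efron–Stein decomposition and level-two inequality (O'Donnell, 2014). To our knowledge, the depth bounds and Lemma 4 are new.

## 3 Keeping the ratio bounded in parallel

**Setup.** Fix $0<\ell<1<u$ and put $\tau=(1-\ell)/(u-\ell)$. Positive constants $c,C,D_0,\varepsilon_0$ depend only on $\ell,u$. The base law is a product $P=P_1\otimes\cdots\otimes P_D$. A law $Q$ is *in the band* if $\ell\le dQ/dP\le u$ almost everywhere.

For a reward $r$ with values in $[0,1]$, the *gap* of $Q$ is
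$$\max_{Q'\text{ in the band}}\mathbb E_{Q'}r-\mathbb E_Qr .$$
Approximating the maximizer within total variation $\varepsilon$ gives gap at most $\varepsilon$. If $P(A)\le\tau$, the maximum for $r=\mathbf 1_A$ is $uP(A)$. A frozen generator is covered by composing the image reward with the generator.

**Parallel samplers.** An $L$-round sampler draws each coordinate once. In each round it chooses a set $S$ of undrawn coordinates and densities $\lambda_i$, $i\in S$, as measurable functions of the earlier values. It then draws those coordinates independently from the laws $\lambda_iP_i$. We call the sampler *bounded* if its output law is in the band.

Let $\Lambda_m$ be the product of the factors $\lambda_i(x_i)$ used in the first $m$ rounds. Under $P$, the undrawn coordinates keep their product law given the history. Hence $\Lambda_m$ is a $P$-martingale with $\Lambda_0=1$ and $\Lambda_L=dQ/dP$. In particular, a bound on the output ratio also bounds every $\Lambda_m$.

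**Coupling flows.** Here $P=\gamma=\mathcal N(0,I_D)$. A block splits its input by a fixed mask into $(a,b)$, where $a$ may be empty. It rotates $b$ by an orthogonal matrix $O(a)$ and applies an increasing bijection $\psi_j(\cdot\,;a)$ of $\mathbb R$ to each rotated coordinate. All dependence on $a$ is measurable. Coordinates may be permuted between blocks and transformed repeatedly.

Let $\Lambda_m$ be the density ratio to $\gamma$ after $m$ blocks. The flow is *certified* if every $\Lambda_m$ lies in $[\ell,u]$. RATIO is certified. So is any architecture whose bound holds for all parameter values and whose later blocks can be set to the identity without changing earlier ones. A bounded sampler for $\gamma$ with fixed sets $S$ becomes a certified flow by taking each $\psi_j$ to be a quantile map.

## 4 Reusing the slack along each sample

### 4.1 The realized ratio replaces the summed budget

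A sampler knows $\Lambda_m$ before its next round. That round stays in the band exactly when
$$\ell\le\Lambda_m\prod_{i\in S}\inf\lambda_i,\qquad \Lambda_m\prod_{i\in S}\sup\lambda_i\le u, \tag{1}$$
where infima and suprema are essential. Using $\lambda_i\equiv1$ whenever (1) fails therefore keeps any conditioner in the band, throughout training.

To reach a target density $f$, we make $\Lambda_m$ follow $M_m=\mathbb E_P[f\mid\text{first }m\text{ rounds}]$. We approximate $M_{m+1}-M_m$ by a sum $\sum_{i\in S}\varphi_i(x_i)$ of centered functions and set
$$\lambda_i=1+\varphi_i/\Lambda_m. \tag{2}$$
The two martingales then have the same increments to first order.

### 4.2 A round can draw about $\sqrt n$ of the $n$ remaining coordinates

The one-coordinate effects of a bounded function have bounded total variance, so their average $L^2$ norm is $O(n^{-1/2})$. On a small alphabet, the same holds for their supremum norms. About $\sqrt n$ coordinates thus fit into (1). Near an end of the band the slack shrinks, but the effects shrink at almost the same rate. High accuracy consequently costs only logarithmic factors in the leading term.

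### 4.3 One random rotation controls continuous coordinates

A Gaussian coordinate can have a large effect on a rare set, and (1) charges that effect in full. Along a random direction, however, the effect of any bounded function is close to a quadratic polynomial. After truncation, its supremum and $L^2$ norms differ by a logarithmic factor.

### 4.4 What the guarantee costs

Proofs are in Appendices A–C.

**Theorem 1 (Parallel samplers).**

*(a) Suppose the alphabets are finite and every symbol has probability at least $p$. For $0<\varepsilon\le1/2$, every law in the band is within total variation $\varepsilon$ of the output of a bounded sampler with at most*
$$C\Big(\sqrt{D\log(1/\varepsilon)/p}+\varepsilon^{-6}\Big)$$
*rounds. For any product base, $D$ rounds reproduce the law exactly.*

*(b) Suppose $D\ge D_0$ and each coordinate has an event of probability $p\in[1/D,1/2]$. There is a reward $\mathbf 1_A$ on which every sampler with $L\le D/512$ rounds and $dQ/dP\le u$ has gap at least*
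$$c\exp(-CpL^2/D).$$

Consider identically distributed tokens whose rarest symbol has probability $p\in[1/D,1/2]$. For $D^{-1/12}\le\varepsilon\le\varepsilon_0$, the two parts show that the number of rounds needed for gap $\varepsilon$ on every reward is
$$\Theta\Big(\min\Big\{D,\sqrt{D\log(1/\varepsilon)/p}\Big\}\Big).$$
For a uniform alphabet, this holds with $p=1/q$ for every $q\ge2$. When $q>D$, apply (b) to an event with probability between $1/D$ and $2/D$.

**Theorem 2 (Coupling flows).** *Let $P=\gamma$ and $D\ge3$.*

*(a) Let $0<\varepsilon\le1/2$, and let $U$ be a Haar-random orthogonal matrix. For every law in the band there is a certified flow, whose only rotation is $U$, with at most*
$$C\big(\sqrt D\log^2(1/\varepsilon)+\varepsilon^{-6}\big)$$
*blocks and expected total variation error at most $\varepsilon$. Its masks do not depend on the target, and it is certified for every value of $U$.*

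*(b) Let $A=\{|z|^2>t\}$ have measure $\tau$. Every certified flow with $L$ blocks satisfies*
$$Q(A)\le\tau+\frac{2L\log(u/\ell)}{\sqrt{\pi(D-2)}}.$$
*For RATIO, $Q(A)\le\tau+\log u/\sqrt{\pi(D-2)}$ at every depth.*

*(c) Let $A=\{\max_jz_j>t\}$ have measure $\tau$. Every certified flow with $L$ blocks and no rotations satisfies $Q(A)\le\tau+CL/D$. Conversely, $D$ such blocks reproduce any law in the band exactly.*

The optimum in (b) and (c) is $u\tau$. Thus, for every fixed gap $0<\varepsilon<(u-1)\tau$, the worst-case depth is $\Theta(\sqrt D)$ with rotations and $\Theta(D)$ without them. The next result shows that this cost comes from the guarantee.

**Proposition 3 (Without the bound).** *Let $D\ge2$ and $0<\varepsilon\le1/2$. For any product base, every law in the band is within total variation $\varepsilon$ of the output of a sampler with at most $C\varepsilon^{-2}\log D$ rounds. This sampler need not be bounded.*

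## 5 Which rewards need the depth

**Counting rare symbols.** Theorem 1(b) rewards sequences with unusually many rare symbols. Its proof rests on a limit to how quickly a sampler can use up its slack.

**Lemma 4 (Slack survives contamination).** *Suppose an $L$-round sampler has $\Lambda_L\le u$. Let $P^\beta=\bigotimes_i((1-\beta)P_i+\beta\nu_i)$, where $0\le\beta\le1$ and the $\nu_i\ll P_i$ are probability laws. Then*
$$\mathbb E_{P^\beta}[u-\Lambda_L]\ge(1-\beta)^L(u-1).$$

However many coordinates a round draws, it removes at most a fraction $\beta$ of the expected slack. A small contamination already makes the rewarded event likely, so some slack must remain unused on that event.

**The length of the noise.** Rotations preserve $|z|^2$, and one certified block changes it by $O(1)$, whereas its standard deviation is $\sqrt{2D}$. At RATIO's setting $D=65{,}536$, $[\ell,u]=[0.1704,e^2]$, the band allows the event in Theorem 2(b) to rise from 11.5% to 84.9%. RATIO keeps it below 12.0%, whatever its depth, frequencies, or training.

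**The largest coordinate.** Without rotations, a conditioner cannot see which transformed coordinate is near a high threshold. It must spread its allowance across the candidates, and it gains only $O(1/D)$ per block.

## 6 Conclusion

A pointwise ratio bound can be enforced in any dimension, and its full reward can be approached by reusing slack along each sample. For the models studied here, doing so for every reward takes polynomial depth, where unconstrained approximation takes logarithmic depth. A shallower method must leave these models. It could reject proposals, transform coordinates jointly by maps other than rotations, or give up the bound at intermediate blocks.

## A Proofs of the upper bounds

Let the target have density $f_0$, chosen to lie in $[\ell,u]$ everywhere. Drawing one coordinate per round from its exact conditional law gives $\Lambda_m=\mathbb E_P[f_0\mid x_1,\dots,x_m]\in[\ell,u]$. This proves both statements about depth $D$.

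For the remaining statements it suffices to obtain error $C\varepsilon$ and then rescale $\varepsilon$. Put
$$f=(1-\varepsilon)f_0+\varepsilon,\qquad \delta=\varepsilon\min\{1-\ell,u-1\},\qquad J=\log(eu/\delta),\qquad \kappa=\frac{\ell}{4u}.$$
Then $\ell+\delta\le f\le u-\delta$, the laws $fP$ and $f_0P$ are within total variation $\varepsilon$, and $1\le J\le C\log(1/\varepsilon)$. Let $n_0=\lceil C_0\varepsilon^{-6}\rceil$, with $C_0\ge1$ a sufficiently large constant.

After $m$ rounds, let $n$ be the number of undrawn coordinates and $g$ the restriction of $f$ to them. Its mean is $M_m$. Write
$$d=\min\{M_m-\ell,\;u-M_m\}\ge\delta .$$
The norm $\|\cdot\|$ is the $L^2$ norm over the undrawn coordinates under the base law.

### A.1 Tracking the target

We use two kinds of round.

- An *exact* round draws one coordinate and proposes $\varphi=M_{m+1}-M_m$.
- A *wide* round has $n>n_0$, draws a set $S$ of $s\le\sqrt n$ coordinates, and proposes centered functions $\varphi_i(x_i)$.

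A wide round is *admissible* if
$$\sum_{i\in S}\|\varphi_i\|_\infty\le\kappa d,\qquad \sum_{i\in S}\|\varphi_i\|^2\le8u^2s/n. \tag{3}$$
The sampler uses (2) until either $|\Lambda_m-M_m|>\delta/2$ or the next round is wide and inadmissible. It then *halts*, meaning that it uses $\lambda_i\equiv1$ in all remaining rounds.

Wide rounds occupy disjoint integer intervals $(n-s,n]$ lying above $n_0/2$. Therefore
$$\sum_{\text{wide}}(s/n)^2\le\sum_{\text{wide}}sn^{-3/2}\le\sum_{k>n_0/2}k^{-3/2}\le C\varepsilon^3. \tag{4}$$

**Lemma 5 (Tracking).** *This sampler is bounded. Let $\zeta$ be the $P$-probability that some wide round is inadmissible, and let*
$$\Delta=\varepsilon^3+\mathbb E_P\sum_{\text{wide}}\Big\|M_{m+1}-M_m-\sum_{i\in S}\varphi_i\Big\|^2 .$$
*Then $\mathbb E_P|\Lambda_L-f|\le C(\sqrt\Delta+\Delta/\varepsilon^2+\zeta)$.*

*Proof.* Assume inductively that $\Lambda_m\in[\ell,u]$, and consider a round performed before halting. An exact round leaves $\Lambda_m-M_m$ unchanged, so $\Lambda_{m+1}\in[\ell,u]$. Its factor $\lambda=\Lambda_{m+1}/\Lambda_m$ is positive and has mean one.

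In a wide round, $\sigma=\sum_i\|\varphi_i\|_\infty/\Lambda_m\le1/4$. The factors (2) are therefore positive densities, and
$$|\Lambda_{m+1}-\Lambda_m|\le\Lambda_m(e^\sigma-1)\le2\kappa d\le d/2 .$$
Since $\Lambda_m$ is at distance at least $d-\delta/2\ge d/2$ from both ends of the band, $\Lambda_{m+1}$ stays in it.

Expanding the product gives $\Lambda_{m+1}-\Lambda_m=\sum_i\varphi_i+H$, where $H$ collects the terms with at least two factors. Put $y=\sum_i\|\varphi_i\|^2/\Lambda_m^2\le\sigma^2$. Products over different subsets are orthogonal, so
$$\|H\|^2\le\Lambda_m^2(e^y-1-y)\le\Lambda_m^2y^2\le C(s/n)^2 .$$

Let $E$ be the final value of the martingale $\Lambda_m-M_m$, stopped when the sampler halts. Orthogonality of its increments and (4) give $\mathbb E_PE^2\le C\Delta$. A halt of the first kind forces $|E|>\delta/2$, so it has probability at most $C\Delta/\varepsilon^2$. Without a halt, $\Lambda_L-f=E$. With one, $|\Lambda_L-f|\le u$. Adding these contributions proves the claim. □

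Both constructions below use a parameter $0<b\le1$. They take a wide round with $s=\lfloor b\sqrt n\rfloor$ when $n>n_0$ and $b\sqrt n\ge1$, and an exact round otherwise. While $n>n_0$, each round draws at least $b\sqrt n/2$ coordinates and hence lowers $\sqrt n$ by at least $b/4$. Thus
$$L\le4\sqrt D/b+n_0. \tag{5}$$

### A.2 Random subsets have small interactions

Write the orthogonal Efron–Stein decomposition as $g=\sum_Ig_I$, and let $g_i=\mathbb E[g\mid x_i]-M_m$. Then $\mathbb E[g\mid x_S]=\sum_{I\subseteq S}g_I$. A uniformly random $s$-subset contains $I$ with probability at most $(s/n)^{|I|}$. Since $\|g\|\le u$,
$$\mathbb E_S\sum_{i\in S}\|g_i\|^2\le\frac{u^2s}{n},\qquad \mathbb E_S\Big\|\mathbb E[g\mid x_S]-M_m-\sum_{i\in S}g_i\Big\|^2\le\frac{u^2s^2}{n^2}. \tag{6}$$

We will also use the function $g_*$, defined as whichever of $g-\ell$ and $u-g$ has mean $d$. It satisfies $0\le g_*\le u$.

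### A.3 Finite alphabets: Theorem 1(a)

The probability density $g_*/d$ is at most $u/\delta$, so its relative entropy is at most $J$. Its one-coordinate marginals have densities $1\pm g_i/d$. Because the reference law is a product, their relative entropies sum to at most $J$.

Put $c_i=\min\{\|g_i\|_\infty/d,1\}$. For $y\ge0$,
$$y\log y-y+1\ge\tfrac13\min\{|y-1|,1\}^2 .$$
Every symbol has probability at least $p$, so marginal $i$ has relative entropy at least $pc_i^2/3$. By Cauchy–Schwarz,
$$\frac1n\sum_ic_i\le\sqrt{\frac{3J}{pn}}.$$

Take $b=(\kappa/4)\sqrt{p/(3J)}$. A random $s$-subset then has $\mathbb E_S\sum_{i\in S}c_i\le\kappa/4$. By Markov's inequality, some subset satisfies this bound and both bounds in (6), each multiplied by four. Choose the first such subset and propose $\varphi_i=g_i$.

Now $\sum_{i\in S}c_i\le\kappa<1$, so $c_i=\|g_i\|_\infty/d$ on $S$, and (3) holds. Hence $\zeta=0$, and (4) gives $\Delta\le C\varepsilon^3$. Lemma 5 gives error $C\varepsilon$, and (5) gives the number of rounds. □

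### A.4 Gaussian noise: Theorem 2(a)

Let $v_1,\dots,v_D$ be the columns of $U$. Apply Appendix A.1 to $x\mapsto f(Ux)$, drawing the coordinates in their fixed order, and finish with the block $x\mapsto Ux$. This last block preserves the band.

For the analysis, take $x\sim\gamma$ independent of $U$. Condition on the drawn coordinates and their columns. Then $g$ is a fixed function of a standard Gaussian vector $\xi$ in the remaining $n$-dimensional subspace. The remaining columns form a Haar-random basis of that subspace. They are exchangeable, so (6) holds in expectation for the next $s$ columns.

Let $h_k$ be the orthonormal Hermite polynomials, and let $g^{(k)}$ be the degree-$k$ Hermite component of $g$. For a unit vector $v$, put $\alpha_k(v)=\mathbb E[g(\xi)h_k(\langle v,\xi\rangle)]$. Then
$$g_i=\sum_{k\ge1}\alpha_k(v_i)h_k(x_i).$$

**High degrees.** Consider the linear map $g^{(k)}\mapsto\alpha_k$, into $L^2$ of the uniform law on the sphere. Its product with its adjoint has kernel
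$$\mathbb E[h_k(\langle v,\xi\rangle)h_k(\langle v',\xi\rangle)]=\langle v,v'\rangle^k .$$
By Schur's test, its squared norm is at most $\mathbb E_{v'}|\langle v,v'\rangle|^k$. For $k\ge3$, this is at most $(\mathbb E_{v'}\langle v,v'\rangle^4)^{3/4}\le3n^{-3/2}$. Consequently,
$$\mathbb E\sum_{i\in S}\sum_{k\ge3}\alpha_k(v_i)^2\le3u^2sn^{-3/2}. \tag{7}$$

**Low degrees.** Put $G=g^{(1)}+g^{(2)}$ and $V=\|G\|\le u$. Gaussian hypercontractivity gives $\|G\|_t\le(t-1)V$ for $t\ge2$. Take $t=1+J$. Hölder's inequality gives
$$V^2=|\mathbb E[g_*G]|\le d\,(u/d)^{1/t}JV,$$
so $V\le eJd$.

Define
$$N^2=\sum_{i\in S}\big(\alpha_1(v_i)^2+\alpha_2(v_i)^2\big).$$
Bessel's inequality and exchangeability give $\mathbb EN^2\le V^2s/n$. Moreover, $\alpha_1(v)=\langle w,v\rangle$ and $\alpha_2(v)=v^\top Bv$, where $|w|=\|g^{(1)}\|$ and $\|B\|_{\rm HS}=\|g^{(2)}\|$. Thus $N$ is a $2V$-Lipschitz function of the $s$ columns in Hilbert–Schmidt norm.

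Since $s<n$, these columns are distributed as the first $s$ columns of a Haar element of $SO(n)$. For $n\ge3$, a $K$-Lipschitz function on $SO(n)$ exceeds its mean by $y$ with probability at most $\exp(-cny^2/K^2)$, with $c$ absolute (Meckes, 2019, Theorem 5.17). Therefore, with probability at least $1-e^{-cs}$,
$$N\le2V\sqrt{s/n}. \tag{8}$$

**The proposal.** For $k=1,2$, set $h_k$ to zero outside $|x|\le C\sqrt{\log(1/\varepsilon)}$ and subtract the mean. For large enough $C$, the resulting function $\tilde h_k$ satisfies
$$\|h_k-\tilde h_k\|^2\le\varepsilon^3,\qquad\|\tilde h_k\|\le1,\qquad\|\tilde h_k\|_\infty\le CJ .$$
Propose $\varphi_i=\alpha_1(v_i)\tilde h_1+\alpha_2(v_i)\tilde h_2$. On the event (8),
$$\sum_i\|\varphi_i\|^2\le2N^2\le8u^2s/n,\qquad\sum_i\|\varphi_i\|_\infty\le CJ\sqrt s\,N\le CJ^2ds/\sqrt n .$$
The round is then admissible if $b=c/J^2$ with $c$ small enough. For large enough $C_0$, every $n>n_0$ has $s\ge n^{1/4}$. Hence
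$$\mathbb E_U\zeta\le\sum_{n>n_0}e^{-cn^{1/4}}\le C\varepsilon .$$

**The error.** The residual in Lemma 5 is the sum of the interactions, the degrees at least three, and the truncation error. By (4), (6), and (7), the first two have total expected squared norm at most $C\varepsilon^3$.

The truncation error in one round is a sum of independent centered terms, with squared norm at most $2\varepsilon^3N^2$. Bessel's inequality gives $N^2\le\|M_{m+1}-M_m\|^2$, and the expectations of these squared increments sum to at most $u^2$. Thus $\mathbb E_U\Delta\le C\varepsilon^3$.

Apply Lemma 5 for each $U$ and average. The expected error is at most $C\varepsilon$, and (5), plus the final rotation, gives the depth. □

## B Proofs of the lower bounds

### B.1 Proof of Lemma 4

By the martingale property, every $\Lambda_m$ is at most $u$ almost surely under $P$, and hence under $P^\beta$. Fix a history with $\Lambda_m>0$, outside a null set, and write $\sup\lambda_i=1+\theta_i$. Each $\theta_i$ is nonnegative because $\lambda_i$ has mean one. Independence gives $\Lambda_m\prod_i(1+\theta_i)\le u$.

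Under $P^\beta$, the next coordinates are independent given the history, and $\lambda_i$ has mean at most $1+\beta\theta_i$. The polynomial $\prod_i(1+\beta\theta_i)$ is convex in $\beta\ge0$. Therefore
$$\mathbb E_{P^\beta}[\Lambda_{m+1}\mid\text{history}]\le\Lambda_m\Big(1-\beta+\beta\prod_i(1+\theta_i)\Big)\le(1-\beta)\Lambda_m+\beta u .$$
The final bound also holds when $\Lambda_m=0$. Subtract from $u$ and iterate. □

### B.2 Counting rare symbols: Theorem 1(b)

Let $E_i$ be the given events, let $K$ count how many occur, and put $\mu=pD\ge1$. Define
$$A=\{K\ge\mu+\sqrt{\mu/\tau}\}.$$
Chebyshev's inequality gives $P(A)\le\tau$, so the gap is $\Gamma=\mathbb E_P[(u-\Lambda_L)\mathbf 1_A]$.

Choose a constant $c_1\ge2/\sqrt\tau$ with
$$\frac{c_1^2}{16(1+c_1)}\ge\log\frac{2u}{u-1},$$
and take $D_0=64c_1^2$. Set
$$h=\frac{128L}{D}+\frac{c_1}{\sqrt\mu},\qquad\beta=\frac{ph}{1-p},\qquad\nu_i=P_i(\cdot\mid E_i).$$
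We have $ph\le64L/D+c_1/\sqrt D\le1/4$. Hence $\beta\le2ph\le1/2$ and $(1-\beta)^L\ge e^{-4phL}$.

Under $P^\beta$, the count $K$ is binomial with mean $\mu(1+h)$. The threshold defining $A$ is at most $\mu(1+h/2)$. Chernoff's bound gives
$$P^\beta(A^{\mathsf c})\le e^{-2X},\qquad X=\frac{\mu h^2}{16(1+h)}.$$
Since $h/(1+h)\ge64L/D$, we have $X\ge4phL$. Since $h\ge c_1/\sqrt\mu$ and $\mu\ge1$, we also have $X\ge\log(2u/(u-1))$. Thus
$$uP^\beta(A^{\mathsf c})\le\tfrac12(u-1)e^{-4phL}.$$
Subtracting this from Lemma 4 yields
$$\mathbb E_{P^\beta}[(u-\Lambda_L)\mathbf 1_A]\ge\tfrac12(u-1)e^{-4phL}.$$

To return to $P$, note that
$$\mathbb E_P\Big(\frac{dP^\beta}{dP}\Big)^2=\Big(1+\frac{ph^2}{1-p}\Big)^D\le e^{2\mu h^2}.$$
Cauchy–Schwarz and $0\le u-\Lambda_L\le u$ now give
$$\Gamma\ge\frac{(u-1)^2}{4u}\exp(-8phL-2\mu h^2).$$
Finally, $8phL\le\mu h^2/16$ and $\mu h^2\le2\cdot128^2pL^2/D+2c_1^2$. □

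### B.3 The length of the noise: Theorem 2(b)

Consider block $F_m$ of a certified flow. Its input and output laws are equivalent to $\gamma$, so $(F_m)_\#\gamma$ is too. Conditional rotations preserve $\gamma$. The ratio of $(F_m)_\#\gamma$ to $\gamma$ is therefore $\prod_j\lambda_j(y_j;a)$, where $\lambda_j$ is the ratio of $(\psi_j)_\#\mathcal N(0,1)$ to $\mathcal N(0,1)$. Invertibility gives
$$\Lambda_m(y)=\Lambda_{m-1}(F_m^{-1}y)\prod_j\lambda_j(y_j;a).$$
Consequently, for almost every $a$,
$$\prod_j\sup\lambda_j\le u/\ell,\qquad\prod_j\inf\lambda_j\ge\ell/u. \tag{9}$$
Put $w_j=\|\log\lambda_j\|_\infty$. Since $\inf\lambda_j\le1\le\sup\lambda_j$, (9) implies $\sum_jw_j\le2\log(u/\ell)$.

Let $\Phi$ be the standard normal CDF. Monotonicity gives $\Phi(z)=\int_{-\infty}^{\psi_j(z)}\lambda_j\,d\Phi$, with the analogous identity for upper tails. Each tail at $z$ is thus within a factor $e^{w_j}$ of the corresponding tail at $\psi_j(z)$. Taking the smaller tail at each point,
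$$\big|\log\Phi(-|\psi_j(z)|)-\log\Phi(-|z|)\big|\le w_j .$$
The derivative of $-\log\Phi(-t)$ is at least $t$ for $t\ge0$. Hence $|\psi_j(z)^2-z^2|\le2w_j$.

Rotations and permutations preserve length. The whole flow $T$ therefore satisfies, almost surely,
$$\big||Tz|^2-|z|^2\big|\le4L\log(u/\ell).$$
Stirling's lower bound, applied at the mode, shows that the $\chi_D^2$ density is at most $1/(2\sqrt{\pi(D-2)})$. Multiplying these two bounds proves the first claim.

In RATIO, $(1+W_{mj})^{-1}\le\lambda_j\le(1-W_{mj})^{-1}$, with $\sum_jW_{mj}\le\alpha_m$ and $\prod_m(1-\alpha_m)^{-1}=u$ (Anonymous, 2027, Section 4). Thus $\sum_jw_j\le-\log(1-\alpha_m)$ in block $m$. The total change in squared length is at most $2\log u$, which proves the second claim. □

### B.4 The largest coordinate: Theorem 2(c)

Put $p=\Phi(-t)$. From $(1-p)^D=1-\tau$ we obtain $p\le C/D$. Permutations preserve $A$, so a block can move a point into $A$ only if some transformed coordinate satisfies $b_j\le t<\psi_j(b_j;a)$.

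Under $\gamma$, the coordinate $b_j$ is independent of $a$. The sets $\{b_j>t\}$ and $\{\psi_j(b_j;a)>t\}$ are nested half-lines. Given $a$, the crossing probability is therefore at most $p(\sup\lambda_j-1)$. By (9), these probabilities sum to at most
$$p\Big(\prod_j\sup\lambda_j-1\Big)\le p(u/\ell-1).$$
The block's actual input law is at most $u\gamma$, so it adds at most $up(u/\ell-1)$ to the probability of $A$. Summing over the blocks proves the bound. □

## C Proof of Proposition 3

Let $Q$ be the target, and order the coordinates uniformly at random. For $0\le k<D$, let $I_k$ be the expected relative entropy, to its base law, of coordinate $k+1$ given the first $k$ under $Q$. Convexity and exchangeability make $I_k$ nondecreasing. Write $I_k=\sum_{j\le k}e_j$ with $e_j\ge0$. The chain rule gives
$$\sum_j(D-j)e_j=\sum_kI_k=D_{\rm KL}(Q\|P)\le\log u .$$

Put $\eta=\min\{1,\varepsilon^2/\log u\}$. When $n$ coordinates remain, draw the next $s=\lceil\eta n\rceil$ independently from their conditional marginals under $Q$. This takes at most $1+\eta^{-1}\log D$ rounds. Call the output law $\tilde Q$.

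Let $k^-$ be the number of coordinates drawn before the round containing coordinate $k+1$. Averaging over orders,
$$\mathbb E\,D_{\rm KL}(Q\|\tilde Q)=\sum_k(I_k-I_{k^-}).$$
The term $e_j$ appears only if $i=j-j^-\ge1$, and then it appears $s-i$ times. In that case $D-j=n-i$, and
$$\frac{s-i}{n-i}\le\frac{s-1}{n-1}\le2\eta .$$
The average divergence is thus at most $2\eta\log u\le2\varepsilon^2$. Some fixed order attains this bound, and Pinsker's inequality completes the proof. □
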